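\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Gal}{\operatorname{Gal}}

\title{\bfseries Linear Exact Repair of All Nodes in MDS Array Codes:\\
An Iterated Counting Bound and Two-Parity Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

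\begin{document}
\maketitle

\begin{abstract}
What does it cost to repair every node of an $(n,k,\ell)$ MDS array code over $\F_q$, rather than one prescribed node? The projective counting bound of Liu and Wu, and its later refinements for general parameters, examine one linear repair scheme at a time. Fix the redundancy $r=n-k\ge2$ and let $n\approx q^{\delta\ell}$, with $0<\delta<1$ fixed and $\ell\to\infty$. Those bounds show that repair bandwidth and repair I/O are at least $(\max\{\delta,1/r\}-o(1))n\ell$.

We apply the counting argument to intersections of repair subspaces of different nodes. For the average repair I/O under linear exact repair, this gives an inequality that contains the projective counting bound and implies
\[
\gamma_{\avg}\ \ge\ (1-o(1))\,\frac{n\ell}{r-\lfloor r/2\rfloor\delta}.
\]
We further prove that the repair I/O exceeds $\max\{\delta,1/r\}\,n\ell$ by a constant factor for every $r$ and $\delta$. For repair bandwidth we obtain a smaller improvement, which contains Wu's incidence-multiplicity bound.

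For $r=2$ we construct codes from Andr\'e spreads. Along suitable sequences of $\ell$, they attain the new I/O bound asymptotically at $\delta=\frac12,\frac23,\frac34,\dots$. With a second converse, they determine the best asymptotic worst-case I/O on infinitely many intervals of $\delta$. For bandwidth, they show that $\max\{\delta,1/2\}$ is the best possible constant at the exponents just listed and at every $\delta\le\frac12$.
\end{abstract}

\tableofcontents

\section{Introduction}

An $(n,k,\ell)$ MDS array code over $\F_q$ stores $\ell$ symbols in each of $n$ nodes and tolerates the loss of any $r=n-k$ nodes. When one node fails, two costs matter. The \emph{repair bandwidth} counts the symbols that the other nodes send, and the \emph{repair I/O} counts the symbols that they read. Both are at least $\ell(n-1)/r$, by the cut-set bound~\cite{DGW}. How the optimal cost depends on $\ell$ and $q$ is largely unknown; see \cite[Open Problem~9]{RBS}.

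Write $t_b:=(q^b-1)/(q-1)$. Liu and Wu~\cite{LW} proved that under linear exact repair both costs are at least $\ell(n-1)-t_{(r-1)\ell}$. This is their \emph{projective counting bound}. Wu~\cite{WuA} sharpened it to the \emph{incidence-multiplicity bound}
\begin{equation}\label{eq:wu}
\ell(n-1)-(r-1)t_\ell .
\end{equation}
The value \eqref{eq:wu} is attained for $\ell\ge2$ and $2(r-1)t_\ell\le n\le q^\ell+1$, provided that $r-1$ is a proper divisor of $q-1$. It cannot be attained when $n\le(r-1)t_\ell$, and Wu asks what governs the costs there \cite[Section~5]{WuA}. For fixed $r$ and large $\ell$, this range contains all lengths $n\approx q^{\delta\ell}$ with $0<\delta<1$. At these lengths the known general bounds \cite{DGW,GW,DM,ZLHb} are $(\max\{\delta,1/r\}+o(1))n\ell$, for both costs.

Each of these bounds concerns a single repair scheme. A code, however, needs a scheme for every node, and the schemes constrain one another. The repair subspace of a node must avoid that node, whereas the repair subspaces of most other nodes should meet it. We combine this conflict with projective counting. For repair I/O, the result is an improvement of the leading constant for every $r$ and $\delta$. For two parities, we then give constructions that identify the optimal constants on infinite sets of exponents, and these constants are different for the two costs.

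\subsection{Main Results}

All repair schemes in this paper are linear and exact. We write $\beta_{\avg},\beta_{\max}$ for the average and worst-case repair bandwidth of a code, and $\gamma_{\avg},\gamma_{\max}$ for its average and worst-case repair I/O. Put $x_+:=\max\{x,0\}$, and for $r\ge2$ put
\[
w:=\lfloor r/2\rfloor,\qquad E_b:=\min\bigl\{t_b,\ \ell w\,t_b^{1/w}\bigr\}.
\]

\begin{theorem}[Iterated counting bound]\label{thm:iterated}
Let $\cC$ be an $(n,k,\ell)$ MDS array code over $\F_q$ with $r\ge2$, and define $\sigma$ by $\gamma_{\avg}(\cC)=\ell(n-1)-\sigma\ell n$. For every integer $b$ with $0\le b\le(r-1)\ell$,
\begin{equation}\label{eq:iterated}
\sum_{m\ge1}\Bigl(\ell\sigma^m-\frac{E_b}{n}\Bigr)_+\ \le\ (r-1)\ell-b .
\end{equation}
Consequently, if $r$ and $\delta\in(0,1)$ are fixed, $\ell\to\infty$ and $n\ge q^{\delta\ell-1}$, then uniformly in $q$,
\begin{equation}\label{eq:asymptotic}
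\gamma_{\avg}(\cC)\ \ge\ (1-o(1))\,\frac{n\ell}{r-w\delta}.
\end{equation}
\end{theorem}

For $b=(r-1)\ell$, the term $m=1$ gives $\sigma\ell n\le t_{(r-1)\ell}$, which is the projective counting bound for repair I/O. The other terms matter already for small $\ell$. For instance, let $q=256$, $r=2$, $\ell=3$ and $n=2^{16}$. The bound \eqref{eq:wu} allows a saving $\sigma\ell n$ larger than $n$, while \eqref{eq:iterated} with $b=2$ gives $\sigma\ell n<0.762\,n$.

The constant in \eqref{eq:asymptotic} always exceeds $1/r$, and for $r=2$ it also exceeds $\delta$. A further argument gives an improvement in all remaining cases.

\begin{theorem}\label{thm:strict}
Let $r\ge2$ and $0<\delta<1$. There are $\varepsilon>0$ and $\ell_0$, depending only on $r$ and $\delta$, such that every $(n,n-r,\ell)$ MDS array code $\cC$ over $\F_q$ with $\ell\ge\ell_0$ and $n\ge q^{\delta\ell-1}$ satisfies
\[
\gamma_{\avg}(\cC)\ \ge\ \bigl(\max\{\delta,1/r\}+\varepsilon\bigr)\,n\ell .
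\]
\end{theorem}

The next bound applies to all four quantities. For $0\le u<\ell$, set $D_u:=\binom{r\ell}{\ell-u}\big/\binom{\ell}{\ell-u}$.

\begin{theorem}\label{thm:bandwidth}
Let $\cC$ be an $(n,k,\ell)$ MDS array code over $\F_q$ with $r\ge2$. For every integer $s$ with $0\le s<\ell$, each of $\beta_{\avg},\beta_{\max},\gamma_{\avg},\gamma_{\max}$ is at least
\[
(\ell-s)(n-1)-\frac{(r-1)t_\ell-(n-1)t_s}{q^s}
+\sum_{u=0}^{s-1}\bigl(1-q^{u-s}\bigr)\Bigl(\frac{n}{D_u}-1\Bigr)_+ .
\]
In particular, for $\ell\ge2$ none of them equals \eqref{eq:wu} unless $n\ge\frac{D_0}{D_0-1}(r-1)t_\ell$.
\end{theorem}

The case $s=0$ is \eqref{eq:wu}. For general $s$, the first two terms are a form of the bound of Dau and Milenkovic~\cite{DM}, and the sum is the new contribution.

We turn to $r=2$ and begin with a construction.

\begin{theorem}\label{thm:andre}
Let $h,m\ge2$ be integers and let $\ell=hs$, where $s$ is divisible by a product $\kappa$ of $m$ distinct primes, none of which divides $h$. For every prime power $q$ and every $n$ with
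\[
3\le n\le\bigl(1-mq^{-s/\kappa}\bigr)\,q^{\ell-s},
\]
there is an $(n,n-2,\ell)$ MDS array code $\cC$ over $\F_q$ with
\[
\beta_{\max}(\cC)\ \le\ \ell(n-1)-s\bigl(n-\lceil n/m\rceil\bigr).
\]
If $m\le h+1$, then $\cC$ can be chosen so that $\gamma_{\max}(\cC)$ satisfies the same bound.
\end{theorem}

With $m=h+1$, the repair I/O is at most $\frac{h}{h+1}n\ell$, which matches \eqref{eq:asymptotic} at $\delta=1-1/h$. For $h\ge3$, the following converse shows that the worst-case I/O of these codes remains asymptotically optimal at much shorter lengths.

\begin{theorem}\label{thm:converse}
Let $\cC$ be an $(n,n-2,\ell)$ MDS array code over $\F_q$. For all integers $h\ge3$ and $0\le b<\ell$,
\[
\gamma_{\max}(\cC)\ \ge\ \ell(n-1)-\max\Bigl\{\frac{\ell n}{h+1}+\frac h2\,t_b,\ \ \frac{h-1}{h}(\ell-b)n+t_b\Bigr\}.
\]
\end{theorem}

To state what these results determine, fix $q$ and define, for $0<\delta<1$,
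\[
B(\delta):=\liminf_{\ell\to\infty}\ \min_{\cC}\frac{\beta_{\max}(\cC)}{n\ell},
\qquad
\Gamma(\delta):=\liminf_{\ell\to\infty}\ \min_{\cC}\frac{\gamma_{\max}(\cC)}{n\ell}.
\]
The minima are over all $(n,n-2,\ell)$ MDS array codes over $\F_q$ with $n\ge q^{\delta\ell-1}$.

\begin{corollary}\label{cor:optimum}
For every prime power $q$, the following hold.
\begin{enumerate}[label=(\arabic*)]
\item $B(\delta)=\frac12$ for $0<\delta\le\frac12$, and $B(1-\frac1h)=1-\frac1h$ for every integer $h\ge2$.
\item $\Gamma(\frac12)=\frac23$, and for every integer $h\ge3$,
\[
\Gamma(\delta)=\frac{h}{h+1}\qquad\text{whenever}\qquad 1-\frac{h}{h^2-1}\le\delta\le1-\frac1h .
\]
\end{enumerate}
\end{corollary}

For example, $\Gamma(\delta)=3/4$ for $5/8\le\delta\le2/3$, while $B(2/3)=2/3$. In particular, Theorem~\ref{thm:strict} would be false for repair bandwidth.

Our last result concerns the longest codes. For $\ell\ge3$, the constructions of~\cite{LW} attain the saving $t_\ell$ when $q\ge3$ and $n\ge2t_\ell$. For most $\ell$, nearly the same saving is available from $n=t_\ell$ onward, over every field.

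\begin{theorem}\label{thm:long}
Let $\ell=eg$ with $e,g\ge2$ coprime, and let $m\ge2$ be an integer not exceeding the least prime factor of $e$. For every prime power $q$ and every $3\le n\le q^\ell+1$, there is an $(n,n-2,\ell)$ MDS array code $\cC$ over $\F_q$ with
\[
\beta_{\max}(\cC)\le\gamma_{\max}(\cC)\le\ell(n-1)-(1-\eta)\min\{n,t_\ell\}+1,
\qquad \eta:=\frac1m+\frac1{t_g}+q^{2m-1-\ell}.
\]
Along a set of integers $\ell$ of density one, $e$, $g$ and $m$ can be chosen so that $\eta\to0$, uniformly in $q$.
\end{theorem}

Section~\ref{sec:bounds} contains the proofs of Theorems~\ref{thm:iterated}--\ref{thm:bandwidth}, and Section~\ref{sec:two} those of the two-parity results.

\subsection{Prior and Related Work}

The closest work is that of Liu and Wu~\cite{LW} and Wu~\cite{WuA}. We use their subspace formulation, and Lemma~\ref{lem:count} is their counting argument applied to subspaces of arbitrary dimension. For scalar MDS codes, the count in the dual space goes back to Guruswami and Wootters~\cite{GW} and Dau and Milenkovic~\cite{DM}.

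Zhang, Li and Hu~\cite{ZLHb} attach two mixed-alphabet codes to a repair scheme. From them they recover the bounds above and derive Hamming, Griesmer and linear-programming bounds. They point out that this one-scheme problem is weaker than the problem of repairing many instances with one code. The second term in the definition of $E_b$ comes from a packing argument of the same kind as their Hamming bound.

Bounds that use all nodes are known for $(r,\ell)=(2,2)$. Zhang, Li and Hu~\cite{ZLHa} found the constants $5/4$ for bandwidth and $4/3$ for I/O, and Wu~\cite{WuB} determined both worst-case optima for all $q$ and $n$. Taking $r=\ell=2$, $b=1$ and $n\to\infty$ in \eqref{eq:iterated} recovers the constant $4/3$, and their constructions already give $\Gamma(1/2)\le2/3$. Intersections of repair subspaces also appear in sub-packetization bounds for codes that meet the cut-set bound exactly~\cite{TWB,BVK}.

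The random orderings below are in the spirit of the Caro--Wei argument (see~\cite{AS}), which Tamo, Barg and Frolov~\cite{TBF} used for locally recoverable codes. The exterior powers in Lemma~\ref{lem:exterior} follow Lov\'asz~\cite{Lov}.

The spreads in Section~\ref{sec:two} are due to Andr\'e~\cite{And}. Dividing the nodes into groups that share a repair scheme is a standard way to approach the cut-set bound; see Rawat, Tamo, Guruswami and Efremenko~\cite{RTGE}. The idea of assigning a separate prime to each group comes from the Reed--Solomon codes of Tamo, Ye and Barg~\cite{TYB}, where a group is confined to a small subfield. Here a group is instead twisted by an automorphism of prime order, which allows it to be much larger. Finally, for the full-length two-parity Reed--Solomon code over $\F_{2^\ell}$, written in a common binary basis, the optimal I/O saving is $2^{\ell-1}$~\cite{DV}. For almost all $\ell$, Theorem~\ref{thm:long} gives binary array codes of the same length with asymptotically twice this saving.

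\section{Linear Exact Repair in Subspace Form}\label{sec:setup}

We recall the framework of \cite[Section~2]{LW}. Let $[n]:=\{1,\dots,n\}$ and $\V:=\F_q^{r\ell}$. An $(n,k,\ell)$ MDS array code is the kernel of a matrix $[H_1\ \cdots\ H_n]$ with blocks $H_j\in\F_q^{r\ell\times\ell}$, any $r$ of which form an invertible matrix. Let $X_j$ be the set of columns of $H_j$, and let the \emph{node subspace} $\cH_j$ be their span. To give a code is thus to give $\ell$-dimensional subspaces $\cH_1,\dots,\cH_n$ of $\V$, any $r$ of which have direct sum $\V$, together with a basis $X_j$ of each.

A repair scheme for node $i$ is a matrix $M\in\F_q^{\ell\times r\ell}$ such that $MH_i$ is invertible. Its bandwidth is $\sum_{j\ne i}\rank(MH_j)$, and its I/O is the total number of nonzero columns of the matrices $MH_j$, $j\ne i$. The minima over $M$ are denoted by $\beta_i$ and $\gamma_i$, so that $\beta_i\le\gamma_i$. Their averages and maxima over $i\in[n]$ are $\beta_{\avg},\beta_{\max},\gamma_{\avg},\gamma_{\max}$.

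The kernels of the schemes for node $i$ are exactly the complements of $\cH_i$ in $\V$. We call them the \emph{repair subspaces} of node $i$ and denote their set by $\cW_i$. For a subspace $U\le\V$, put $Z_j(U):=X_j\cap U$. Then
\begin{equation}\label{eq:costs}
\beta_i=\ell(n-1)-\max_{W\in\cW_i}\sum_{j=1}^n\dim(W\cap\cH_j),
\qquad
\gamma_i=\ell(n-1)-\max_{W\in\cW_i}\sum_{j=1}^n|Z_j(W)|,
\end{equation}
where the terms with $j=i$ vanish. We will freely use the relations
\[
|Z_j(U)|\le\dim(U\cap\cH_j),\quad
Z_j(U\cap U')=Z_j(U)\cap Z_j(U'),\quad
Z_j(U+U')\supseteq Z_j(U)\cup Z_j(U').
\]
The following observation links the schemes of different nodes.

\begin{lemma}\label{lem:drop}
If $U\le\V$ and $W\in\cW_j$, then $\dim U-\dim(U\cap W)\ge\dim(U\cap\cH_j)$.
\end{lemma}

\begin{proof}
The subspaces $U\cap W$ and $U\cap\cH_j$ of $U$ intersect trivially.
\end{proof}

\section{The Iterated Counting Bound}\label{sec:bounds}

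Throughout this section, $r\ge2$.

\subsection{Deriving the Iterated Counting Bound}

\begin{lemma}\label{lem:count}
Let $U\le\V$, let $u_j:=\dim(U\cap\cH_j)$, and let $b\ge0$ be an integer. Then:
\begin{enumerate}[label=(\arabic*)]
\item $\sum_j\bigl(u_j-(\dim U-b)_+\bigr)_+\le E_b$;
\item $\sum_j\bigl(u_j-\ell+\min\{\codim U,b\}\bigr)_+\le(r-1)t_b$;
\item if $\codim U=\ell$, then $\sum_jt_{u_j}\le(r-1)t_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
A space of dimension $u$ has $t_u\ge u$ projective points.

For (1), choose $U'\le U$ of dimension $\min\{\dim U,b\}$. Its codimension in $U$ is $(\dim U-b)_+$, so the $j$th summand is at most $\dim(U'\cap\cH_j)$. The spaces $U'\cap\cH_j$ have pairwise disjoint sets of projective points. Hence the sum is at most $t_b$.

To obtain the other estimate we may assume $b\ge1$. Suppose that exactly $N$ of the spaces $U'\cap\cH_j$ are nonzero, and pick a nonzero vector in each. Any $2w$ or fewer of these vectors are independent. The sums over distinct $w$-subsets therefore span distinct points of $U'$, and $\binom Nw\le t_b$. If $N\ge w$, this gives $(N/w)^w\le t_b$. So $N\le w\,t_b^{1/w}$ in every case. Each summand is at most $\ell$, and (1) follows.

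For (2), choose $U'\ge U$ of codimension $c:=\min\{\codim U,b\}$. Let $A$ be the space of linear functionals vanishing on $U'$, and let $A_j\le A$ consist of those that also vanish on $\cH_j$. Then
\[
\dim A_j=c-\ell+\dim(U'\cap\cH_j)\ge c-\ell+u_j .
\]
Any $r$ node subspaces span $\V$, so a point of $A$ lies in at most $r-1$ of the spaces $A_j$. Hence $\sum_jt_{\dim A_j}\le(r-1)t_c$, which implies (2). If $\codim U=b=\ell$, then $\dim A_j=u_j$, and we obtain (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iterated}]
For each $i$, fix $W_i\in\cW_i$ attaining $\gamma_i$. For a column $x$, let $p_x$ be the fraction of $i\in[n]$ with $x\in W_i$. By \eqref{eq:costs}, the mean of $p_x$ over the $n\ell$ columns is $\sigma$.

Let $i_1,i_2,\dots$ be independent and uniform in $[n]$. For $m\ge1$, set
\[
U_m:=W_{i_1}\cap\dots\cap W_{i_m},\qquad
\phi_m:=(\dim U_m-b)_+,\qquad
y_m:=\dim(U_m\cap\cH_{i_{m+1}}).
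\]
A column $x$ lies in $U_m$ with probability $p_x^m$, and $i_{m+1}$ is independent of $U_m$. By convexity,
\[
\E y_m\ \ge\ \frac1n\sum_xp_x^m\ \ge\ \ell\sigma^m .
\]
Lemma~\ref{lem:drop} gives $\dim U_{m+1}\le\dim U_m-y_m$. Therefore
\[
\phi_m-\phi_{m+1}\ \ge\ \min\{y_m,\phi_m\}=y_m-(y_m-\phi_m)_+ .
\]
Conditioning on $U_m$ and using Lemma~\ref{lem:count}(1), we get $\E(y_m-\phi_m)_+\le E_b/n$. Since also $\phi_m\ge\phi_{m+1}$, it follows that
\[
\E\phi_m-\E\phi_{m+1}\ \ge\ \bigl(\ell\sigma^m-E_b/n\bigr)_+ .
\]
Summing over $m$ proves \eqref{eq:iterated}, because $\phi_1=(r-1)\ell-b$ and all $\phi_m$ are nonnegative.

For \eqref{eq:asymptotic}, take any sequence of codes with $\ell\to\infty$ and $n\ge q^{\delta\ell-1}$, in which $q$ may vary. Let $\sigma^*:=\limsup\sigma$. Fix $\delta'\in(0,\delta)$ and put $b:=\lfloor w\delta'\ell\rfloor$. Then $E_b/n\le\ell w\,q^{1-(\delta-\delta')\ell}\to0$. Dividing \eqref{eq:iterated} by $\ell$ gives $\sum_{m=0}^M(\sigma^*)^m\le r-w\delta'$ for every fixed $M$. Letting $M\to\infty$ and $\delta'\to\delta$, we obtain $1-\sigma^*\ge1/(r-w\delta)$. Finally, $\gamma_{\avg}/(n\ell)=1-\sigma-1/n$.
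\end{proof}

\subsection{Strictness for Every Redundancy}

Suppose that the I/O is close to $\delta n\ell$. We show that an intersection step which lowers the dimension only slightly then loses almost no columns. Ramsey's theorem supplies a long run of such steps, and Lemma~\ref{lem:drop} rules this out.

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
If $\delta\le1/r$, the claim follows from \eqref{eq:asymptotic}. Suppose that it fails for some $\delta>1/r$. Then there is a sequence of codes, over possibly varying fields, with
\[
\ell\to\infty,\qquad n\ge q^{\delta\ell-1},\qquad \gamma_{\avg}\le(\delta+o(1))n\ell .
\]
Put $\rho:=1-\delta$, $b:=\lfloor\delta\ell\rfloor-1$ and $s:=\ell-b$. Thus $t_b\le n$ and $s=(\rho+o(1))\ell$.

Fix integers $L>r/\rho$ and $M>(r+L^2)\rho^{-L}$. By Ramsey's theorem~\cite{Ram}, there is an $N$ such that every colouring of the $(L+1)$-subsets of $[N]$ with $L$ colours is constant on the $(L+1)$-subsets of some set of size $2M+L$. The numbers $L,M,N$ depend only on $r$ and $\delta$.

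\emph{Step 1: choosing $N$ nodes.}
Fix $W_i\in\cW_i$ attaining $\gamma_i$, and draw $i_1,\dots,i_N$ independently and uniformly from $[n]$. For $a\in[N]$ and nonempty $S\subseteq[N]$, write
\[
W^a:=W_{i_a},\qquad Z^a(\cdot):=Z_{i_a}(\cdot),\qquad U_S:=\bigcap_{a\in S}W^a .
\]
Call a pair $(S,a)$ \emph{cheap} if $\dim U_S-\dim(U_S\cap W^a)\le s$.

Let $c\in[N]\setminus\{a\}$. Our assumption gives $\E|Z^c(W^a)|\ge s-o(\ell)$, while Lemma~\ref{lem:count}(2) gives $\E(|Z^c(W^a)|-s)_+\le r-1$. Hence $\E\bigl||Z^c(W^a)|-s\bigr|=o(\ell)$.

If $(S,a)$ is cheap, then $U_S+W^a$ has codimension at least $\ell-s=b$. For $c\notin S\cup\{a\}$, the index $i_c$ is independent of $U_S$ and $W^a$. Applying Lemma~\ref{lem:count}(2) to $U_S+W^a$, we find
\[
\E\Bigl[\mathbf 1_{(S,a)\text{ cheap}}\,\bigl(|Z^c(U_S)\cup Z^c(W^a)|-s\bigr)_+\Bigr]\le r-1 .
\]
The sum of these boundedly many nonnegative errors has expectation $o(\ell)$. We can therefore fix $i_1,\dots,i_N$ so that
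\begin{align}
|Z^c(W^a)|&=(\rho+o(1))\ell &&\text{whenever }c\ne a,\label{eq:size}\\
|Z^c(U_S)\setminus Z^c(W^a)|&=o(\ell) &&\text{whenever $(S,a)$ is cheap and }c\notin S\cup\{a\}.\label{eq:nested}
\end{align}

\emph{Step 2: finding many cheap pairs.}
For large $\ell$ we have $Ls>r\ell$. Given $a_1<\dots<a_{L+1}$ in $[N]$, the dimension of $W^{a_1}\cap\dots\cap W^{a_m}$ therefore cannot fall by more than $s$ at each of $L$ steps. So $(\{a_1,\dots,a_m\},a_{m+1})$ is cheap for some $m\in[L]$. Colour the subset by the least such $m$.

Take a homogeneous set of size $2M+L$, of colour $m$. Let $A$ consist of its first $M$ elements and $A'$ of the next $M$. If $S\subseteq A$ has size $m$ and $a\in A'$, then $S\cup\{a\}$ can be completed to an $(L+1)$-subset using the last $L$ elements. Thus every such pair $(S,a)$ is cheap.

\emph{Step 3: the contradiction.}
Fix an $m$-subset $S$ of $A$. Intersect $U_S$ successively with the spaces $W^c$, $c\in A'$, in increasing order. By \eqref{eq:nested}, the space reached just before step $c$ contains all but $o(\ell)$ of the columns in $Z^c(U_S)$. By Lemma~\ref{lem:drop}, step $c$ lowers the dimension by at least $|Z^c(U_S)|-o(\ell)$. Hence
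\begin{equation}\label{eq:budget}
\sum_{c\in A'}|Z^c(U_S)|\le r\ell+o(\ell).
\end{equation}

Now fix $c\in A'$ and draw $a_1,\dots,a_m$ independently and uniformly from $A$. By \eqref{eq:size} and convexity, the expected size of $Z^c(W^{a_1}\cap\dots\cap W^{a_m})$ is at least $(\rho^m-o(1))\ell$. A repetition occurs with probability at most $L^2/M$. So the average of $|Z^c(U_S)|$ over the $m$-subsets $S$ of $A$ is at least $(\rho^L-L^2/M-o(1))\ell$. Averaging \eqref{eq:budget} over $S$ now gives $M\rho^L-L^2\le r$, contrary to the choice of $M$.
\end{proof}

\subsection{A Refinement for Repair Bandwidth}

\begin{lemma}\label{lem:exterior}
Choose any $W_i\in\cW_i$ for $i\in[n]$, and let $0\le u<\ell$. Then the sets
\[
J_i:=\{j\in[n]:\dim(W_i\cap\cH_j)\le u\}
\]
have average size at least $n/D_u$.
\end{lemma}

\begin{proof}
Let $M_i$ be a repair matrix with kernel $W_i$, and put $a:=\ell-u$. Note that $i\in J_i$. Order $[n]$ uniformly at random, and let $I$ be the set of those $i$ that come first in their own set $J_i$. Then $\E|I|=\sum_i1/|J_i|$.

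If $i,j\in I$ and $j$ precedes $i$, then $j\notin J_i$, so $\rank(M_iH_j)<a$. Write $\Lambda^aT$ for the matrix of $a\times a$ minors of $T$, and consider the block matrix
\[
\bigl(\Lambda^a(M_iH_j)\bigr)_{i,j\in I}=\bigl(\Lambda^aM_i\cdot\Lambda^aH_j\bigr)_{i,j\in I}.
\]
It is block triangular, with invertible diagonal blocks of size $\binom\ell a$. It also factors through a space of dimension $\binom{r\ell}a$. Thus $|I|\le D_u$ for every ordering, and $\sum_i1/|J_i|\le D_u$. The Cauchy--Schwarz inequality gives $\sum_i|J_i|\ge n^2/D_u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandwidth}]
It suffices to bound $\beta_{\avg}$. Every integer $y\ge0$ satisfies
\begin{equation}\label{eq:pointwise}
y\ \le\ s+\frac{t_y-t_s}{q^s}-\sum_{u=0}^{s-1}\bigl(1-q^{u-s}\bigr)\mathbf 1_{y\le u}.
\end{equation}
Indeed, for $y\ge s$ the fraction equals $t_{y-s}\ge y-s$. For $y<s$ it equals $-\sum_{u=y}^{s-1}q^{u-s}$, and equality holds.

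Let $W_i$ attain $\beta_i$. Apply \eqref{eq:pointwise} to $y=\dim(W_i\cap\cH_j)$, sum over $j\ne i$, and average over $i$. By Lemma~\ref{lem:count}(3), the numbers $t_y$ contribute at most $(r-1)t_\ell$. By Lemma~\ref{lem:exterior}, the indicators $\mathbf 1_{y\le u}$ contribute at least $(n/D_u-1)_+$. The bound now follows from \eqref{eq:costs}.

If one of the four quantities equals $\ell(n-1)-T$ with $T:=(r-1)t_\ell$, then the case $s=1$ gives
\[
T\le(n-1)+\frac{T-(n-1)}q-\Bigl(1-\frac1q\Bigr)\Bigl(\frac n{D_0}-1\Bigr).
\]
This is equivalent to $T\le n-n/D_0$.
\end{proof}

\section{The Two-Parity Case}\label{sec:two}

From now on $r=2$. In the constructions we identify $\V$ with $F^2$, where $F:=\F_{q^\ell}$. For $u\in F$ and $\tau\in\Gal(F/\F_q)$, put
\[
\cH(u,\tau):=\{(x,u\,\tau(x)):x\in F\}.
\]
This is an $\F_q$-subspace of dimension $\ell$. The MDS property will come from Andr\'e's norm criterion.

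\begin{lemma}\label{lem:norm}
Let $\F_q\subseteq F_0\subseteq F$ be a subfield, and suppose that $\tau^{-1}\tau'$ fixes $F_0$ pointwise. If $N_{F/F_0}(u)\ne N_{F/F_0}(u')$, then $\cH(u,\tau)\cap\cH(u',\tau')=\{0\}$. The same conclusion holds if $\tau=\tau'$ and $u\ne u'$.
\end{lemma}

\begin{proof}
Suppose that $u\tau(x)=u'\tau'(x)$ with $x\ne0$. The elements $\tau(x)$ and $\tau'(x)$ are conjugate over $F_0$, so they have the same nonzero norm. Hence $u$ and $u'$ have the same norm. If $\tau=\tau'$, then $u=u'$.
\end{proof}

\subsection{Constructions Asymptotically Attaining the Iterated Counting Bound}

Let $h,m,s$ and $\kappa=p_1\cdots p_m$ be as in Theorem~\ref{thm:andre}. Set
\[
K:=\F_{q^s},\qquad F_0:=\F_{q^{\ell/\kappa}},\qquad K_0:=\F_Q,\quad Q:=q^{s/\kappa},
\]
and write $\Tr:=\Tr_{F/K}$ and $N:=N_{F/F_0}$. The groups $\Gal(F/F_0)$ and $\Gal(F/K)$ have coprime orders $\kappa$ and $h$. Hence $F=KF_0$, and restriction is an isomorphism from $\Gal(F/F_0)$ onto $\Gal(K/K_0)$. In particular, $N$ maps $K^\times$ onto $K_0^\times$. For $a\in[m]$, let $\tau_a\in\Gal(F/F_0)$ have order $p_a$.

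\begin{lemma}\label{lem:theta}
There are $\theta_1,\dots,\theta_m\in F^\times$ such that:
\begin{enumerate}[label=(\arabic*)]
\item $\tau_c(\theta_a)=\theta_a$ for $c\ne a$;
\item $\mu_a:=\tau_a(\theta_a)/\theta_a$ does not lie in $K$;
\item any $h$ or fewer of the $\theta_a$ are linearly independent over $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F_0=K_0(\xi)$. Then $F=K(\xi)$, so $1,\xi,\dots,\xi^{h-1}$ is a $K$-basis of $F$, and it is fixed by every $\tau_c$. Let $\zeta_a\in K$ have degree $p_a$ over $K_0$. For $c\ne a$, the order of $\tau_c$ on $K_0(\zeta_a)$ divides both $p_c$ and $p_a$, so $\tau_c(\zeta_a)=\zeta_a$. Since $\tau_1,\dots,\tau_m$ generate $\Gal(F/F_0)$ and $\zeta_a\notin K_0$, we have $\tau_a(\zeta_a)\ne\zeta_a$. Put
\[
\theta_a:=1+\zeta_a\xi+\zeta_a^2\xi^2+\dots+\zeta_a^{h-1}\xi^{h-1}.
\]
Then (1) is clear. Comparing the coefficients of $1$ and $\xi$ gives (2). The $\zeta_a$ are distinct, so (3) follows from the Vandermonde determinant.
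\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:andre}]
The hypothesis on $n$ forces $Q>m$. Partition $F_0^\times$ into sets $P_1,\dots,P_m$, each containing at least $\lfloor(Q-1)/m\rfloor\ge(Q-m)/m$ elements of every coset of $K_0^\times$. For $c\in[m]$, define
\[
\Omega_c:=\{u\in F:\ \Tr(u)=0,\ \ \Tr(u\mu_c)\ne0,\ \ N(u)\in P_c\}.
\]
Since $\mu_c\notin K$, the first two conditions define a set of size $q^{\ell-s}(1-q^{-s})$. This set is a union of cosets $uK^\times$, and $N$ maps $uK^\times$ onto $N(u)K_0^\times$ with fibres of equal size. As $1-q^{-s}\ge1-1/Q$, we obtain
\[
|\Omega_c|\ \ge\ q^{\ell-s}(1-q^{-s})\,\frac{Q-m}{m(Q-1)}\ \ge\ \frac{q^{\ell-s}}m\Bigl(1-\frac mQ\Bigr)\ \ge\ \frac nm .
\]

Select $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ elements from each $\Omega_c$, and $n$ elements in all. Group $c$ consists of the subspaces $\cH(u,\tau_c)$ for the selected $u\in\Omega_c$. By Lemma~\ref{lem:norm}, these $n$ subspaces are pairwise complementary. With any choice of bases, they define an MDS array code.

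For $a\in[m]$, let
\[
W_a:=\{(\theta_ax,\theta_ay):x\in K,\ y\in F,\ \Tr(y)=0\}.
\]
This subspace has dimension $s+(\ell-s)=\ell$. A vector of $\cH(u,\tau_c)$ lies in $W_a$ exactly when its first coordinate is $\theta_ax$ with $x\in K$ and
\[
\tau_c(x)\,\Tr\bigl(u\,\tau_c(\theta_a)/\theta_a\bigr)=0 .
\]
Let $u\in\Omega_c$. If $c=a$, the trace is $\Tr(u\mu_a)\ne0$, so the intersection is trivial. If $c\ne a$, the trace is $\Tr(u)=0$, so
\begin{equation}\label{eq:meet}
W_a\cap\cH(u,\tau_c)=\{(x,u\,\tau_c(x)):x\in\theta_aK\},
\end{equation}
which has dimension $s$. Thus $W_a$ repairs every node of group $a$ and saves $s$ symbols at every node outside that group. By \eqref{eq:costs}, this proves the bound on $\beta_{\max}$.

Suppose now that $m\le h+1$. For each $c$, the sum of the $m-1$ spaces $\theta_aK$, $a\ne c$, is direct by Lemma~\ref{lem:theta}(3). So every node of group $c$ has a basis containing a basis of each of the spaces \eqref{eq:meet}. Take these bases as the column sets $X_j$. Then $|Z_j(W_a)|=s$ for every node $j$ outside group $a$, which proves the bound on $\gamma_{\max}$.
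\end{proof}

\subsection{A Converse for the Worst-Case Repair I/O}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Put $s:=\ell-b\ge1$. Fix $W_i\in\cW_i$ attaining $\gamma_i$, and write
\[
z_{ij}:=|Z_j(W_i)|,\qquad \lambda_i:=\sum_jz_{ij},\qquad d(i,i'):=\ell-\dim(W_i\cap W_{i'}).
\]
The function $d$ satisfies the triangle inequality, since codimensions inside a fixed $W_i$ are subadditive under intersection. Lemma~\ref{lem:drop} gives
\begin{equation}\label{eq:own}
z_{ij}\le d(i,j).
\end{equation}

Fix $i,i'$ and let $d:=d(i,i')$. The space $W_i\cap W_{i'}$ has dimension $\ell-d$, and $W_i+W_{i'}$ has codimension $\ell-d$. Parts (1) and (2) of Lemma~\ref{lem:count} yield
\begin{align}
\sum_j\bigl(|Z_j(W_i)\cap Z_j(W_{i'})|-(s-d)_+\bigr)_+&\le t_b,\label{eq:cap}\\
\sum_j\bigl(|Z_j(W_i)\cup Z_j(W_{i'})|-\max\{s,d\}\bigr)_+&\le t_b.\notag
\end{align}
Adding the sizes of the union and the intersection, we find numbers $e_j\ge0$, depending on $i$ and $i'$, with
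\begin{equation}\label{eq:pair}
z_{ij}+z_{i'j}\le s+|s-d(i,i')|+e_j,\qquad \sum_je_j\le2t_b .
\end{equation}

We must show that some $\lambda_i$ is at most the maximum in the theorem. We may assume that
\begin{equation}\label{eq:assume}
\lambda_i>\frac{h-1}h\,sn+t_b\qquad\text{for all }i .
\end{equation}
Summing \eqref{eq:pair} over $j$ then gives $s+|s-d(i,i')|>2s(h-1)/h\ge4s/3$. So every distance is either less than $2s/3$ or greater than $4s/3$. By the triangle inequality, $d(i,i')<2s/3$ is an equivalence relation on $[n]$.

We claim that every class has fewer than $n/h$ elements. Suppose that a class $A$ has $|A|\ge n/h$, and put $\omega:=n/(h|A|)\le1$. Let $i,i'\in A$. For $j\notin A$ we use \eqref{eq:pair}, whose right-hand side is $2s-d(i,i')+e_j$. For $j\in A$ we combine it with \eqref{eq:own}:
\[
z_{ij}+z_{i'j}\le\omega\bigl(d(i,j)+d(i',j)\bigr)+(1-\omega)\bigl(2s-d(i,i')\bigr)+e_j .
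\]
Sum over $j\in[n]$ and average over $(i,i')\in A^2$. If $\bar d$ is the mean of $d$ on $A^2$, the result is
\[
2\min_i\lambda_i\ \le\ \frac{2n}h\,\bar d+\Bigl(n-\frac nh\Bigr)(2s-\bar d)+2t_b
\ =\ 2\,\frac{h-1}h\,sn-\frac{h-3}h\,n\bar d+2t_b .
\]
Since $h\ge3$, this contradicts \eqref{eq:assume} and proves the claim.

There are therefore $h+1$ pairwise inequivalent nodes; let $I$ be a set of such nodes. For every $j$, inclusion--exclusion gives
\[
\sum_{i\in I}z_{ij}\le\ell+\sum_{\substack{i,i'\in I\\ i<i'}}|Z_j(W_i)\cap Z_j(W_{i'})| .
\]
Distinct elements of $I$ are at distance greater than $s$. Summing over $j$ and using \eqref{eq:cap}, we get $\sum_{i\in I}\lambda_i\le\ell n+\binom{h+1}2t_b$. Hence $\lambda_i\le\frac{\ell n}{h+1}+\frac h2t_b$ for some $i\in I$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimum}]
For the upper bounds, fix $h$, $m$ and $\kappa$ as in Theorem~\ref{thm:andre}, and let $s\to\infty$ through the multiples of $\kappa$. The length $n=q^{\ell-s-1}$ is eventually admissible, and it is at least $q^{\delta\ell-1}$ for every $\delta\le1-1/h$. The bound of the theorem, divided by $n\ell$, tends to $1-\frac1h(1-\frac1m)$. Since $m$ is arbitrary, $B(\delta)\le1-1/h$ for these $\delta$. Taking $m=h+1$ gives $\Gamma(\delta)\le h/(h+1)$.

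For the lower bounds, put $b:=\lfloor\delta\ell\rfloor-1$, so that $t_b\le n$. Lemma~\ref{lem:count}(2), applied to a repair subspace, gives $B(\delta)\ge\delta$. The cut-set bound gives $B(\delta)\ge1/2$, and \eqref{eq:asymptotic} gives $\Gamma(1/2)\ge2/3$. For $h\ge3$, Theorem~\ref{thm:converse} gives
\[
\Gamma(\delta)\ge1-\max\Bigl\{\frac1{h+1},\ \frac{h-1}h(1-\delta)\Bigr\}.
\]
The maximum equals $1/(h+1)$ when $1-\delta\le h/(h^2-1)$.
\end{proof}

\subsection{Approaching the Projective Counting Bound at Shorter Lengths}

Here the repair subspaces are graphs of semilinear maps, as in~\cite{LW}, but the node subspaces are twisted as well.

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Write $\Gal(F/\F_q)=\langle\tau\rangle\times\langle\pi\rangle$, where $\tau$ has order $e$ and $\pi$ has order $g$. Let $N$ and $N'$ be the norms from $F$ to their fixed fields $\F_{q^g}$ and $\F_{q^e}$, respectively. Let $\Sigma\le F^\times$ be the kernel of $N_{F/\F_q}$. It has $t_\ell$ elements. It is the union of $t_g$ fibres of $N$ of equal size, and also of $t_e\ge3$ fibres of $N'$ of equal size.

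\emph{The nodes.}
Distribute these $t_g$ fibres of $N$ as evenly as possible among sets $\Sigma_1,\dots,\Sigma_m$. Then $|\Sigma_c|\le(1/m+1/t_g)t_\ell$ for each $c$. Put
\[
\cH_u:=\cH(u,\tau^c)\ \ (u\in\Sigma_c),\qquad
\cH_u:=\cH(u,\mathrm{id})\ \ (u\in F\setminus\Sigma),\qquad
\cH_\infty:=\{0\}\times F .
\]
The automorphism depends only on $N(u)$. By Lemma~\ref{lem:norm}, these $q^\ell+1$ subspaces are pairwise complementary.

Let $n':=\min\{n,t_\ell\}$. Select $n'$ indices from $\Sigma$, taking from each $\Sigma_c$ the number $n'|\Sigma_c|/t_\ell$ rounded up or down. Select any $n-n'$ further indices outside $\Sigma$.

\emph{The repair subspaces.}
For $a\in[m]$ and $v\in\Sigma$, let $W(a,v):=\cH(v,\pi\tau^a)$. This space meets $\cH_\infty$ trivially. By Lemma~\ref{lem:norm}, it also meets $\cH_u$ trivially if $u\in F\setminus\Sigma$, or if $u\in\Sigma_a$ and $N'(u)\ne N'(v)$.

Now let $u\in\Sigma_c$ with $c\ne a$. As $|a-c|<m$, the integer $a-c$ is coprime to $e$. Thus $\psi:=\pi\tau^{a-c}$ generates $\Gal(F/\F_q)$. A nonzero vector $(x,u\tau^c(x))$ lies in $W(a,v)$ exactly when $y:=\tau^c(x)$ satisfies $\psi(y)/y=u/v$. By Hilbert's Theorem~90, the map $y\mapsto\psi(y)/y$ induces a bijection $F^\times/\F_q^\times\to\Sigma$. Hence $W(a,v)\cap\cH_u$ is a single projective point. As $v$ runs over $\Sigma$, each point of $\cH_u$ occurs once.

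Independently for each $a$, choose $(v_a,v_a')$ uniformly among the pairs in $\Sigma^2$ with $N'(v_a)\ne N'(v_a')$. Every node is then repaired by at least one of the $2m$ subspaces $W(a,v_a)$, $W(a,v_a')$.

\emph{The columns.}
Call a selected $u\in\Sigma_c$ \emph{good} if the $2m-2$ points cut out on $\cH_u$ by the subspaces with $a\ne c$ are linearly independent. Reveal these points one at a time. Given the earlier ones, the next takes any fixed value with probability at most $3/(2t_\ell)$, because $t_e\ge3$. Since $2m\le\ell$, the probability that $u$ is not good is at most
\[
\frac3{2t_\ell}\sum_{i=1}^{2m-3}t_i\ \le\ \frac32\sum_{i=1}^{2m-3}q^{i-\ell}\ \le\ 3q^{2m-3-\ell}\ \le\ q^{2m-1-\ell}.
\]
Fix a choice for which at most $q^{2m-1-\ell}n'$ selected elements of $\Sigma$ are not good. At each good node, take a basis containing representatives of its $2m-2$ points. At the other nodes, take any basis. Each of $W(a,v_a)$ and $W(a,v_a')$ then contains a column of every good node outside $\Sigma_a$. There are at least $(1-\eta)n'-1$ such nodes, and \eqref{eq:costs} gives the stated bound.

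Finally, fix $m\ge2$. Since the sum of the reciprocals of the primes diverges, the integers $\ell$ with two distinct prime factors larger than $m$ have density one. For such an $\ell$, let $e$ be the full power of one of these primes in $\ell$. Then $g>m$ and $\ell>m^2$, so $\eta\le1/m+2^{-m}+2^{-(m-1)^2}$. Letting $m$ grow sufficiently slowly with $\ell$ proves the last assertion.
\end{proof}

\begin{remark}
The threshold $n\approx t_\ell$ cannot be lowered. For $r=2$, the case $s=1$ of Theorem~\ref{thm:bandwidth} bounds the saving by $t_\ell-(1-1/q)(t_\ell-n+1)$. So a saving of $(1-o(1))t_\ell$ requires $n\ge(1-o(1))t_\ell$.
\end{remark}

\begin{remark}
Several questions remain open. For $r\ge3$ we have no matching constructions, and the $\varepsilon$ obtained from Ramsey's theorem is very small. For $r=2$, the constructions need arithmetic conditions on $\ell$ and do not cover prime $\ell$. We also do not know $B(\delta)$ and $\Gamma(\delta)$ outside the ranges of Corollary~\ref{cor:optimum}, nor, for $\ell\ge3$ and $q\ge3$, the least length at which the projective counting bound is attained exactly.
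\end{remark}

\begin{thebibliography}{99}

\bibitem{AS} N.~Alon and J.~H. Spencer. \emph{The Probabilistic Method}. Fourth edition, Wiley, 2016.

\bibitem{And} J.~Andr\'e. \"Uber nicht-Desarguessche Ebenen mit transitiver Translationsgruppe. \emph{Math. Z.} 60 (1954), 156--186.

\bibitem{BVK} S.~B. Balaji, M.~Vajha and P.~V. Kumar. Lower bounds on the sub-packetization level of MSR codes and characterizing optimal-access MSR codes achieving the bound. \emph{IEEE Trans. Inform. Theory} 68 (2022), 6452--6471.

\bibitem{DM} H.~Dau and O.~Milenkovic. Optimal repair schemes for some families of full-length Reed--Solomon codes. In \emph{Proc. IEEE ISIT}, 2017.

\bibitem{DV} H.~Dau and E.~Viterbo. Repair schemes with optimal I/O costs for full-length Reed--Solomon codes with two parities. In \emph{Proc. IEEE ITW}, 2018.

\bibitem{DGW} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright and K.~Ramchandran. Network coding for distributed storage systems. \emph{IEEE Trans. Inform. Theory} 56 (2010), 4539--4551.

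\bibitem{GW} V.~Guruswami and M.~Wootters. Repairing Reed--Solomon codes. In \emph{Proc. STOC}, 2016. arXiv:1509.04764.

\bibitem{LW} H.~Liu and H.~Wu. Linear exact repair in MDS array codes: a general lower bound and its attainability. arXiv:2604.04519, 2026.

\bibitem{Lov} L.~Lov\'asz. Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}, Academic Press, 1977, 45--86.

\bibitem{RBS} V.~Ramkumar, S.~B. Balaji, B.~Sasidharan, M.~Vajha, M.~N. Krishnan and P.~V. Kumar. Codes for distributed storage. \emph{Found. Trends Commun. Inf. Theory} 19 (2022).

\bibitem{Ram} F.~P. Ramsey. On a problem of formal logic. \emph{Proc. London Math. Soc.} (2) 30 (1930), 264--286.

\bibitem{RTGE} A.~S. Rawat, I.~Tamo, V.~Guruswami and K.~Efremenko. MDS code constructions with small sub-packetization and near-optimal repair bandwidth. arXiv:1709.08216, 2017.

\bibitem{TBF} I.~Tamo, A.~Barg and A.~Frolov. Bounds on the parameters of locally recoverable codes. \emph{IEEE Trans. Inform. Theory} 62 (2016), 3070--3083.

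\bibitem{TWB} I.~Tamo, Z.~Wang and J.~Bruck. Access versus bandwidth in codes for storage. \emph{IEEE Trans. Inform. Theory} 60 (2014), 2028--2037.

\bibitem{TYB} I.~Tamo, M.~Ye and A.~Barg. Optimal repair of Reed--Solomon codes: achieving the cut-set bound. In \emph{Proc. FOCS}, 2017. arXiv:1706.00112.

\bibitem{WuA} H.~Wu. The incidence-multiplicity bound for linear exact repair in MDS array codes. arXiv:2604.05692, 2026.

\bibitem{WuB} H.~Wu. Optimal repair bandwidth and repair I/O of $(n,n-2,2)$ MDS array codes. arXiv:2605.10508, 2026.

\bibitem{ZLHa} Z.~Zhang, G.~Li and S.~Hu. Optimal repair of $(k+2,k,2)$ MDS array codes. arXiv:2509.21036, 2025.

\bibitem{ZLHb} Z.~Zhang, G.~Li and S.~Hu. From linear exact repair to mixed-alphabet codes: the bandwidth-subpacketization tradeoff of MDS array codes. arXiv:2610.29144, 2026.

\end{thebibliography}

\end{document}
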